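\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\V{\mathcal V}
\def\W{\mathcal W}

\begin{document}

\title{\textbf{Identification of Nonlinear Vector Autoregressive Models\\ from a Single Coordinate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive nonlinear vector autoregressive (VAR) models are used to infer directed networks, usually with every variable recorded. We ask how much of the network is determined by the trajectory of one variable. A linear Gaussian VAR reveals only a spectral density. We show that nonlinearity changes the answer. Let each link be a linear function plus an unknown saturating function, and let each hidden variable have at least one nonlinear outgoing link. Then the law of one coordinate determines the number of variables, the network, all link functions and the covariance of the Gaussian innovations, up to the labels and units of the hidden variables. Feedback, correlated innovations and measurement error are allowed. The result holds within a class defined by two explicit conditions on the linear part. These hold for almost all coefficients whenever every variable has a self-loop and a path to the recorded one. More generally, we describe exactly when two models in this class have the same output. For finite basis expansions, a moment estimator recovers the network from one scalar series, and it is root-$n$ consistent at almost every parameter.
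\end{abstract}

\section{Introduction}

In genomics, neuroscience and economics, a system with many interacting variables is often seen through very few of them. A reporter tracks one gene, an electrode records one mixture of signals, and an index aggregates many prices. Han, Chen and Wu (2025) recently developed estimation and network recovery for the additive nonlinear VAR model
\begin{equation}\label{eq:var}
X_t=h(X_{t-1})+\epsilon_t,\qquad h_j(x)=\sum_{k=1}^p h_{jk}(x_k),
\end{equation}
whose network has an edge $k\to j$ when the link $h_{jk}$ is not constant. Their theory requires all $p$ coordinates to be observed, while their application concerns eight genes that belong to a larger network. This suggests a question: \emph{how much of model \eqref{eq:var} is determined by one coordinate?}

For linear links and Gaussian innovations, the answer is very little. One coordinate is an ARMA$(p,p-1)$ process (Zellner and Palm, 1974), so its autocovariances involve $2p$ parameters, against $p^2$ transition coefficients. Realization theory recovers the transition matrix at best up to similarity (Kalman, 1963; Lindquist and Picci, 2015), and a similarity does not preserve the network. The embedding theorem of Takens (1981) reconstructs a deterministic nonlinear system from one observable, but only up to a diffeomorphism. Its stochastic version (Stark et al., 2003) gives an embedding that depends on the unobserved noise.

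The closest positive results concern noise-free systems with known inputs. Albertini and Sontag (1993) showed that the input--output map of a recurrent neural network with a given activation generically determines its weights; Fefferman (1994) treated feedforward networks. Vizuete and Hendrickx (2023) identified nonlinear links in a known acyclic graph from a few measured nodes, when every node is excited by a known signal. For stochastic systems, Geiger et al.\ (2015) studied linear non-Gaussian VAR models with no more hidden than observed variables, and identified parts of the transition matrix. Nonparametric results for continuous hidden states, such as Hu and Shum (2012) and Gassiat, Le Corff and Leh\'ericy (2020), use completeness conditions or a noisy measurement of the whole state. Tolle et al.\ (2026) use interventions. Wieck-Sosa and Shalizi (2026) show that a few random features identify a finite-dimensional dynamic model, which presupposes that different parameters give different laws. We know of no result that recovers an unknown nonlinear network, driven by unobserved noise at every node, from one passively observed series.

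We have two aims: (i) to decide exactly when two models \eqref{eq:var} generate the same scalar series; (ii) to estimate the network from that series. Throughout, the $\epsilon_t$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma$ positive definite, and the recorded series is
\begin{equation}\label{eq:out}
Y_t=c_0+c^\top X_t+\sigma\nu_t,
\end{equation}
where $\sigma\ge0$ and the $\nu_t$ are i.i.d.\ $N(0,1)$, independent of $X$. A \emph{model} is a tuple $(p,h,\Sigma,c_0,c,\sigma)$, and all of it may be unknown. A single coordinate corresponds to $c_0=0$ and $c=e_1$.

Our method is to tilt the law of $Y$ exponentially. A tilt acts like an input to the hidden system. We design tilts that saturate every nonlinear term at every time in a long window, except for those of one variable at one instant. The links out of that variable can then be read off. This is a form of identification at infinity (Chamberlain, 1986). It also resembles the way hidden units of a deterministic network are located from the hyperplanes where its response bends (Rolnick and Kording, 2020).

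Section~\ref{sec:id} states the identification theorem and shows that its conditions are generic. Section~\ref{sec:est} treats estimation. Section~\ref{sec:ex} gives examples, including ones where identification fails. All proofs are in Section~\ref{sec:proofs}.

We fix some notation. The standard basis of $\RR^p$ is $e_1,\dots,e_p$, the Euclidean norm is $\|\cdot\|$, and $A^{-\top}=(A^{-1})^\top$. A matrix is \emph{stable} if its spectral radius is less than one. A prime always refers to a second model and never denotes a derivative. The constant $C$ may change from line to line.

\section{Identification from a Scalar Output}\label{sec:id}

\begin{assumption}[Links]\label{a:link}
For all $j,k$ we have $h_{jk}(x)=A_{jk}x+f_{jk}(x)$, where $A=(A_{jk})$ is stable and $f_{jk}$ is Lipschitz with finite limits $f_{jk}(\pm\infty)$.
\end{assumption}

Write $f_k=(f_{1k},\dots,f_{pk})^\top$ and $f(x)=\sum_kf_k(x_k)$, and put
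\[
K=\{k: f_k\text{ is not constant}\},\qquad
\omega(r)=\max_{k,\pm}\ \sup_{\pm x\ge r}\|f_k(x)-f_k(\pm\infty)\|.
\]
Thus $K$ is the set of variables with at least one nonlinear outgoing link, possibly to themselves.

\begin{remark}[Stationarity]\label{r:stat}
The transition density is positive and continuous, $A$ is stable and $f$ is bounded. The chain is therefore geometrically ergodic (Meyn and Tweedie, 2009, Theorem 16.0.1), and we always take its stationary version. No contraction of $h$ is needed. Iterating \eqref{eq:var} gives
\begin{equation}\label{eq:dec}
X_t=Z_t+W_t,\qquad Z_t=\sum_{i\ge0}A^i\epsilon_{t-i},\qquad W_t=\sum_{i\ge0}A^if(X_{t-1-i}),
\end{equation}
where $Z$ is a linear Gaussian VAR and $W$ is bounded.
\end{remark}

Let $\Gamma=\mathrm{Var}(Z_0)$, so that $\Sigma=\Gamma-A\Gamma A^\top$, and let $\gamma(s)=c^\top A^s\Gamma c$.

\begin{assumption}[Linear part]\label{a:lin}
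(i) The Hankel matrix $(\gamma(i+j-1))_{1\le i,j\le p}$ is nonsingular. (ii) $(\Sigma A^{-\top}c)_k\neq0$ for every $k\in K$.
\end{assumption}

The Hankel matrix equals $\mathcal OA\,\mathcal C$, where $\mathcal O$ has rows $c^\top A^{i-1}$ and $\mathcal C$ has columns $A^{j-1}\Gamma c$. So (i) says that $A$, $\mathcal O$ and $\mathcal C$ are invertible; the last two requirements are the usual minimality conditions. Part (ii) prevents a hidden variable from being confused with its own lag.

\begin{assumption}[Saturation]\label{a:sat}
One of the following holds:
\begin{enumerate}
\item[(a)] $\omega(r)=O(e^{-Mr})$ for every $M>0$;
\item[(b)] $\omega(r)=O(e^{-Mr})$ for some $M>0$, and all $f_{jk}$ are real analytic;
\item[(c)] $\omega(r)=o(r^{-3})$, and no row of $A,A^2,\dots,A^{2p}$ has exactly one nonzero entry.
\end{enumerate}
\end{assumption}

Case (a) contains all compactly supported Lipschitz functions, the type of link assumed by Han, Chen and Wu (2025). It also contains clipped linear functions, the probit function and $xe^{-x^2/2}$. Case (b) contains finite sums of logistic functions. Case (c) allows polynomial tails. No parametric form is assumed in any case.

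\begin{theorem}\label{t:main}
Let two models satisfy Assumptions~\ref{a:link} and~\ref{a:lin} and the same case of Assumption~\ref{a:sat}. The processes $Y$ and $Y'$ have the same law if and only if $p=p'$, $\sigma=\sigma'$, and there are an invertible affine map $\Phi(x)=Tx+\tau$ and a bijection $\pi:K\to K'$ such that
\begin{enumerate}
\item[(i)] $h'\circ\Phi=\Phi\circ h$ and $c_0'+c'^\top\Phi(x)=c_0+c^\top x$ for all $x$;
\item[(ii)] for each $k\in K$, coordinate $\pi(k)$ of $\Phi(x)$ depends on $x_k$ only;
\item[(iii)] the matrix $\Gamma'-T\Gamma T^\top$ annihilates $c'$ and every $e_l$ with $l\in K'$.
\end{enumerate}
In that case $(Y_t,\Phi(X_t)_l:l\in K')_{t\in\mathbb Z}$ and $(Y'_t,X_t'^{(l)}:l\in K')_{t\in\mathbb Z}$ have the same law.
\end{theorem}

So the scalar series determines the joint dynamics of all variables that act nonlinearly. Say that two models \emph{differ only by labels and units} if one is obtained from the other by permuting the variables and applying an invertible affine map to each of them. This ambiguity is unavoidable for hidden variables, and it preserves the network up to relabelling.

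\begin{corollary}\label{c:main}
In the setting of Theorem~\ref{t:main}, let $Y$ and $Y'$ have the same law. Suppose either that $K=\{1,\dots,p\}$, or that both models record their first coordinate and $K\supseteq\{2,\dots,p\}$. Then the two models differ only by labels and units.
\end{corollary}

A variable with no directed path to the recorded one has no effect on it. The next result shows that, when self-loops are present, the shape of the network creates no other obstruction.

\begin{proposition}\label{p:gen}
Let $c=e_1$ and fix any positive definite $\Sigma$. Let $G$ be a directed graph in which every vertex has a self-loop and a directed path to vertex $1$. Among stable matrices $A$ with $A_{jk}=0$ unless $k\to j$ is in $G$, Assumption~\ref{a:lin} holds for every $K$ outside a proper algebraic subset. If every vertex also has a parent other than itself, the same is true of the row condition in Assumption~\ref{a:sat}(c).
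\end{proposition}

\begin{remark}
The exceptional set involves only the linear part, which may be arbitrarily small. The nonlinear terms need not be generic, and they may also lie on edges outside $G$. The theorem does not cover purely saturating models with $A=0$; see Example~\ref{e:iid}.
\end{remark}

\paragraph{Proof Sketch.}
The quadratic growth of $\log\EE\exp(\sum_s\lambda_sY_s)$ gives the autocovariances of the linear part, and hence $A$ up to similarity. After the quadratic term is removed, the Cameron--Martin formula leaves
\[
\tilde\EE\exp\Big\{\sum_t\xi_{t+1}^\top f(m_t+\tilde Z_t+W_t)\Big\},
\]
where $\xi_t$ and $m_t$ are linear in $\lambda$ and $\tilde Z$ is a copy of $Z$. Multiply $\lambda$ by a large $R$. Each term with $m_t^{(k)}\neq0$ saturates and contributes a constant. We choose $\lambda$ so that $m_0^{(k)}=0$ for one $k$, while no other shift vanishes. The hyperplanes on which this happens reveal the hidden coordinates. The start of the tilt can never be saturated, so we place it $R^2$ steps in the past and cancel its effect in a ratio. What remains is the Laplace transform of $f_k$ at a Gaussian point, with an error small enough to determine $f_k$.

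\section{Estimation from a Single Coordinate}\label{sec:est}

\subsection{The model}

As in Han, Chen and Wu (2025), we expand the nonlinear terms in a basis. Let $\psi_1,\dots,\psi_L$ be linearly independent, compactly supported Lipschitz functions, each even or odd. An example is $\psi_l(x)=\sin\{l\pi(x+1)/2\}\mathbf 1\{|x|\le1\}$. Fix $p$, and let
\[
h_{jk}(x)=A_{jk}x+\sum_{l=1}^Lb_{jk}^{(l)}\psi_l(x),\qquad Y_t=X_t^{(1)}.
\]
We fix the hidden units by setting $\Sigma_{kk}=1$ for $k\ge2$. Let $U$ be the open set of parameters $\theta=(A,b,\Sigma)$ for which $A$ is stable, $\Sigma$ is positive definite, Assumption~\ref{a:lin}(i) holds, $\Sigma A^{-\top}e_1$ has no zero entry, and $K\supseteq\{2,\dots,p\}$. The finite group $\mathcal S$ of permutations and sign changes of the hidden variables acts on $U$ and preserves the law of $Y$.

\subsection{Asymptotic properties}

Given a finite list of monomials in $Y_1,Y_2,\dots$, let $F(\theta)$ be the vector of their expectations. Let $\hat F_n$ be the vector of their time averages over $Y_1,\dots,Y_n$. For a compact set $\Theta\subset U$, define
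\[
\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|F(\theta)-\hat F_n\|,\qquad
\hat G_n=\{k\to j:\ |\hat A_{jk}|+\|\hat b_{jk}\|>1/\log n\}.
\]

\begin{theorem}\label{t:est}
For every compact $\Theta\subset U$ there is a finite list of monomials with the following properties.
\begin{enumerate}
\item[(i)] For every true parameter $\theta_0\in\Theta$ there is $\alpha>0$ with $\mathrm{dist}(\hat\theta_n,\mathcal S\theta_0)=O_P(n^{-\alpha})$. With probability tending to one, $\hat G_n$ is the true network up to the labels of the hidden variables.
\item[(ii)] For Lebesgue almost every $\theta_0\in\Theta$, one can take $\alpha=1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Extreme events are thus only a device of the proof, and the estimator uses ordinary moments. The theorem is for fixed $p$ and $L$. It does not bound the length of the list or the growth of the constants with $p$.
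\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Cascades]\label{e:tree}
Let $c=e_1$ and let $\Sigma$ be diagonal. Suppose that the nonzero off-diagonal entries of $A$ form a spanning tree directed towards vertex $1$. Suppose also that the $A_{kk}$ are distinct numbers in $(0,1)$ that increase along every edge of the tree. Then Assumption~\ref{a:lin} holds whatever the edge weights are, as we check after the proof of Proposition~\ref{p:gen}. If every hidden variable acts nonlinearly, the last variable of such a cascade identifies all of it, at any depth.
\end{example}

\begin{example}[A linear hidden variable]
Let $c=e_1$, $k\ge2$ and $k\notin K$. Replacing $X^{(k)}$ by $X^{(k)}+X^{(1)}$ gives another additive model with the same output, and in general with a different network. Hence Corollary~\ref{c:main} needs its condition on $K$.
\end{example}

\begin{example}[A delayed hidden variable]
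Let $\Sigma=I$, $0<a_2<a_1<1$ and $g(x)=a_2x+f_{22}(x)$, where $f_{22}\not\equiv0$ is Lipschitz with compact support. Consider
\[
X^{(1)}_t=a_1X^{(1)}_{t-1}+X^{(2)}_{t-1}+\epsilon_t^{(1)},\qquad X_t^{(2)}=g(X^{(2)}_{t-1})+\epsilon^{(2)}_t .
\]
The pair $(X^{(1)}_t,X^{(2)}_{t-1})$ is also an additive VAR. Its innovations are $(\epsilon^{(1)}_t+\epsilon^{(2)}_{t-1},\epsilon^{(2)}_{t-1})$, and its link $2\to1$ is the nonlinear function $g$. It has the same first coordinate and satisfies every assumption except \ref{a:lin}(ii). So that condition cannot be dropped.
\end{example}

\begin{example}[No memory]\label{e:iid}
Let $\Sigma=I$, $X^{(2)}_t=\epsilon^{(2)}_t$ and $X^{(1)}_t=h_{12}(X^{(2)}_{t-1})+\epsilon^{(1)}_t$, so that Assumption~\ref{a:lin}(i) fails. The first coordinate is i.i.d. Its law does not change if $h_{12}$ is composed with a Lipschitz map that preserves $N(0,1)$ and is the identity outside an interval. There are infinitely many such maps, obtained by folding the interval.
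\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems in Section \ref{sec:id}}

We shall change coordinates, so we allow the slightly more general form
\begin{equation}\label{eq:ridge}
h(x)=Ax+f(x),\qquad f(x)=a+\sum_{k\in K}f_k(u_k^\top x),
\end{equation}
with linearly independent unit vectors $u_k$ and nonconstant $f_k$. Assumption~\ref{a:lin}(ii) then reads $u_k^\top\Sigma A^{-\top}c\ne0$. This form, Assumption~\ref{a:lin}, analyticity and the stated rates for $\omega$ are all preserved by invertible affine changes of the state. In the first model we keep $u_k=e_k$.

Let $\mathcal F_t=\sigma(X_s:s\le t)$, and fix $\rho<1$ with $\|A^i\|\le C\rho^i$. For a finitely supported real sequence $\lambda$, put
\[
Q(\lambda)=\mathrm{Var}\Big(\sum_s\lambda_s(c^\top Z_s+\sigma\nu_s)\Big),\qquad
\Psi(\lambda)=e^{-Q(\lambda)/2}\,\EE\exp\Big(\sum_s\lambda_sY_s\Big).
\]
The first lemma is classical, and the proof is Phragm\'en's.

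\begin{lemma}\label{l:laplace}
Let $\mu$ be a finite signed measure on $\RR$ with compact support. If $\int e^{Rx}\mu(dx)=O(e^{\theta R})$ as $R\to\infty$, then $\mu$ vanishes on $(\theta,\infty)$.
\end{lemma}

\begin{proof}
Let $x_0>\theta$ not be an atom of $\mu$. Then
\[
\int\big\{1-\exp(-e^{R(x-x_0)})\big\}\mu(dx)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j!}e^{-jRx_0}\int e^{jRx}\mu(dx).
\]
As $R\to\infty$, the left side tends to $\mu((x_0,\infty))$ and the right side tends to $0$.
\end{proof}

\begin{lemma}\label{l:linear}
Let two models satisfy Assumptions~\ref{a:link} and~\ref{a:lin}, and let $Y$ and $Y'$ have the same law. Then $\Psi=\Psi'$, $p=p'$ and $\sigma=\sigma'$. After replacing $X'$ by $T^{-1}X'$ for a suitable invertible $T$,
\begin{equation}\label{eq:common}
A'=A,\qquad c'=c,\qquad \Gamma'c=\Gamma c.
\end{equation}
\end{lemma}

\begin{proof}
Since $W$ is bounded, $R^{-2}\log\EE\exp(R\sum_s\lambda_sY_s)\to Q(\lambda)/2$. Hence $Q=Q'$ and $\Psi=\Psi'$. In particular $\gamma(s)=\gamma'(s)$ for $s\ge1$, and $\gamma(0)+\sigma^2=\gamma'(0)+\sigma'^2$.

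We use the uniqueness of minimal realizations (Kalman, 1963). If two controllable and observable triples satisfy $c^\top A^sg=c'^\top A'^sg'$ for all $s\ge0$, then their dimensions agree, and $A'=TAT^{-1}$, $g'=Tg$, $T^\top c'=c$ for an invertible $T$. Assumption~\ref{a:lin}(i) allows us to apply this with $g=A\Gamma c$. Since $A$ is invertible, $\Gamma'c'=T\Gamma c$. This gives $\gamma(0)=\gamma'(0)$ and all the claims.
\end{proof}

We now construct the tilts. For a bounded sequence $\lambda$ that vanishes at large times, define
\[
\xi_t=\sum_{s\ge t}\lambda_s(A^\top)^{s-t}c,\qquad
\zeta_t=\sum_{s<t}\lambda_sA^{t-s}\Gamma c,\qquad
m_t=\sum_{i\ge0}A^i\Sigma\,\xi_{t-i}.
\]
If $\lambda$ has finite support, then $\sum_s\lambda_sc^\top Z_s=\sum_t\xi_t^\top\epsilon_t$. Taking the covariance of each side with $Z_t$ gives
\begin{equation}\label{eq:m}
m_t=\zeta_t+\Gamma\xi_t,
\end{equation}
and this extends to bounded $\lambda$ by dominated convergence. Under \eqref{eq:common}, $\xi_t$ and $\zeta_t$ are the same in both models.

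Let $\chi(z)=\det(zI-A)=\sum_{r=0}^p\chi_rz^r$. We use only sequences of the form
\[
\lambda_s(v)=\sum_{r=0}^p\chi_rv_{s+1-r},
\]
where $v$ is bounded and vanishes at large times, and we write $\xi_t(v)$, $\zeta_t(v)$, $m_t(v)$. The numbers $\ell_{k,t}(v)=u_k^\top m_t(v)$, for $k\in K$ and $t\in\mathbb Z$, are called \emph{levels}.

\begin{lemma}\label{l:control}
Under Assumption~\ref{a:lin} the following hold.
\begin{enumerate}
\item[(i)] $\xi_t$ is a bijective linear function of $(v_{t-p+1},\dots,v_t)$.
\item[(ii)] $m_t$ depends only on $(v_s)_{s\le t}$. The coefficient of $v_t$ in $\ell_{k,t}$ is nonzero and does not depend on $t$.
\item[(iii)] For $s\le t-p$, the coefficient of $v_s$ in both $m_t$ and $\zeta_t$ is $A^{t-s+1}\chi(A^{-1})\Gamma c$. Any $p$ consecutive vectors of this form are a basis of $\RR^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be the indicator of time $0$, so that $\lambda_{r-1}=\chi_r$. The Cayley--Hamilton theorem gives $\xi_t=0$ for $t<0$, and clearly $\xi_t=0$ for $t\ge p$. For $0\le t<p$ we have $\xi_t=\sum_{r>t}\chi_r(A^\top)^{r-1-t}c$. These $p$ vectors form a basis because $\chi_p=1$ and $\mathcal O$ is invertible. This proves (i).

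Next, $m_t=0$ for $t<0$ and $m_0=\Sigma\xi_0=-\chi_0\Sigma A^{-\top}c$, with $\chi_0\ne0$. This proves (ii). The formula in (iii) follows from \eqref{eq:m}. The matrix $\chi(A^{-1})$ is invertible because the eigenvalues of $A^{-1}$ lie outside the unit disc. Since $A$ and $\mathcal C$ are invertible too, the last claim follows.
\end{proof}

Consider two models satisfying Assumption~\ref{a:lin} and \eqref{eq:common}. There are $\delta>0$ and a sequence $(\bar v_t)_{t\le0}$ in $[-1,1]$ for which all levels of both models at times $t\le0$ have modulus at least $\delta$. To see this, set $v_t=0$ for $t<-n$ and choose $v_{-n},\dots,v_0$ in turn. By Lemma~\ref{l:control}(ii), each step excludes at most $2p$ intervals of length $O(\delta)$, so a choice exists for a small $\delta$ independent of $n$. Then take a pointwise limit along a subsequence $n\to\infty$.

Put $J=4p$. Let $\V$ be the finite-dimensional affine space of sequences that equal $\bar v$ for $t<-J$ and vanish for $t>J$. Every level is an affine function on $\V$. For $k\in K$ define the \emph{wall}
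\[
\W_k=\{v\in\V:\ell_{k,0}(v)=0\}.
\]
Say that $l\in K'$ \emph{matches} $k\in K$ if $u_l'=\pm u_k$ and $\Gamma'u_k=\Gamma u_k$. Each index has at most one match.

\begin{lemma}\label{l:wall}
\begin{enumerate}
\item[(i)] No level of either model vanishes identically on $\V$.
\item[(ii)] $\xi_1$ maps $\W_k$ onto $\RR^p$. The only levels that vanish identically on $\W_k$ are $\ell_{k,0}$ and, if some $l$ matches $k$, the level $\ell'_{l,0}$.
\item[(iii)] Under Assumption~\ref{a:sat}(c), the only level of the first model that vanishes identically on $\W_k\cap\{\xi_1=0\}$ is $\ell_{k,0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{l:control} throughout. A level at time $t<-J$ is a nonzero constant on $\V$. A level at time $t\in[-J,J]$ depends nontrivially on $v_t$. A level at time $t>J$ depends nontrivially on $(v_2,\dots,v_{p+1})$. This proves (i).

Let $B_1=\{-2p+1,\dots,-p\}$. The coordinates in $B_1$ move $m_0$ and $\zeta_0$ arbitrarily and do not affect $\xi_0$ or $\xi_1$. Hence $\xi_1$ maps $\W_k$ onto $\RR^p$, and $(\zeta_0,\xi_0)$ maps $\V$ onto $\RR^{2p}$.

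The equation $\ell_{k,0}=0$ can always be solved for $v_0$, which does not affect levels at negative times. It also leaves $v_1,\dots,v_J$ free. So no level at a time $t\ne0$ vanishes identically on $\W_k$. By \eqref{eq:m}, the levels at time $0$ are the linear forms in $(\zeta_0,\xi_0)$ with coefficients $(u_l,\Gamma u_l)$ or $(u'_l,\Gamma'u'_l)$. Such a form vanishes on $\W_k$ exactly when it is proportional to $(u_k,\Gamma u_k)$. This proves (ii).

For (iii), note that $\xi_1=0$ means $v_{2-p}=\dots=v_1=0$. Levels at times $t\ge2$ depend nontrivially on the free coordinates $v_2,\dots,v_J$. Levels at times $t\le-2p$ are unaffected if we solve $\ell_{k,0}=0$ using $B_1$. Now let $-2p<t\le1$ and $(l,t)\ne(k,0)$. The coordinates $v_{-4p},\dots,v_{-3p-1}$ move $m_0$ by an arbitrary vector $d$, and they then move $m_t$ by $A^td$. By the row condition, $e_l^\top A^t$ is not proportional to $e_k^\top$. So some $d$ preserves $\ell_{k,0}$ and changes $\ell_{l,t}$.
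\end{proof}

The next lemma is the main estimate. It applies to each of the two models. For $v\in\V$, define the saturated values
\[
\bar f_t(v)=a+\sum_{l:\,\ell_{l,t}(v)>0}f_l(+\infty)+\sum_{l:\,\ell_{l,t}(v)<0}f_l(-\infty),\qquad
w(v)=\sum_{i\ge0}A^i\bar f_{-1-i}(v).
\]
For $R\ge1$ and a sequence $\eta$ supported in $[-J,J]$, put
\[
N=\lceil R^2\rceil,\qquad v^R_t=Rv_t\mathbf 1\{t>-N\}+\eta_t,\qquad \Psi_R(v,\eta)=\Psi(\lambda(v^R)).
\]

\begin{lemma}\label{l:probe}
Suppose $\omega(r)=o(r^{-3})$. Let $v^0,v\in\V$. Assume that no level vanishes at $v^0$, and that $\ell_{k,0}$ is the only level vanishing at $v$. There are $\kappa>0$, $\beta\in\RR$ and a linear form $\beta_0$ such that, for every fixed $\eta$, as $R\to\infty$,
\begin{multline*}
\log\frac{\Psi_R(v,\eta)}{\Psi_R(v^0,0)}=R\beta+\beta_0(\eta)\\
+\log\EE\exp\Big[\{R\xi_1(v)+\xi_1(\eta)\}^\top f_k\big(\ell_{k,0}(\eta)+u_k^\top w(v)+u_k^\top Z_0\big)\Big]+O(\varepsilon_R),
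\end{multline*}
where $\varepsilon_R=R^3\omega(\kappa R)+e^{-\kappa R^2}$. If no level vanishes at $v$, the same holds without the expectation term.
\end{lemma}

\begin{proof}
Write $\xi^R_t=\xi_t(v^R)$ and $m^R_t=m_t(v^R)$. Then $\|\xi_t^R\|\le CR$, and $\xi_t^R=0$ unless $-N<t<J+p$. Let $\tilde\PP$ have density proportional to $\exp(\sum_t\xi_t^{R\top}\epsilon_t)$. Under $\tilde\PP$, the vector $\epsilon_t-\Sigma\xi^R_t$ is $N(0,\Sigma)$ and independent of $\mathcal F_{t-1}$. So $\tilde Z=Z-m^R$ has the original law of $Z$, and \eqref{eq:dec} gives
\begin{equation}\label{eq:cm}
\Psi_R(v,\eta)=\exp\Big\{c_0\sum_s\lambda_s(v^R)\Big\}\;\tilde\EE\exp\Big\{\sum_t\xi_{t+1}^{R\top}f(X_t)\Big\},\qquad X_t=m^R_t+\tilde Z_t+W_t .
\end{equation}

\emph{Splitting the exponent.} Choose $\kappa$ so that all nonzero levels of $v$ and $v^0$ at times $t\le J+p$ have modulus at least $4\kappa$. By Lemma~\ref{l:control},
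\begin{equation}\label{eq:trunc}
m^R_t=Rm_t(v)+m_t(\eta)+O(R\rho^{t+N}),\qquad t\ge-N.
\end{equation}
Hence there is a constant $t_0$, the same for $v$ and $v^0$, such that $\|m^R_t-Rm_t(v)\|\le\kappa R$ for $t\ge t_*:=-N+t_0$ and all large $R$. Write $\Psi_R(v,\eta)=e^{L_R}\tilde\EE e^{S+D+P}$, where
\begin{gather*}
L_R=c_0\sum_s\lambda_s(v^R)+\sum_{t\ge t_*}\xi_{t+1}^{R\top}\bar f_t(v),\qquad S=\sum_{t<t_*}\xi_{t+1}^{R\top}f(X_t),\\
P=\xi_1^{R\top}f_k(u_k^\top X_0),\qquad D=\sum_{t\ge t_*}\xi_{t+1}^{R\top}\{f(X_t)-\bar f_t(v)\}-P.
\end{gather*}
Set $P=0$ if no level vanishes. The sum $S$ has at most $t_0$ nonzero terms, so $|S|+|P|\le CR$.

Let $I=\{t_*,\dots,J+p\}$, and take $R$ so large that $\|W_t\|\le\kappa R$. Suppose $t\in I$ and $\|\tilde Z_t\|\le\kappa R$. Then for each nonzero level $\ell_{l,t}(v)$, the number $u_l^\top X_t$ has the same sign and has modulus at least $\kappa R$. So time $t$ contributes at most $CR\omega(\kappa R)$ to $|D|$. If instead $\|\tilde Z_t\|>\kappa R$, it contributes at most $CR\le C\kappa^{-2}\|\tilde Z_t\|^2/R$. Therefore
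\[
|D|\le CR^3\omega(\kappa R)+\frac CR\sum_{t\in I}\|\tilde Z_t\|^2\mathbf 1\{\|\tilde Z_t\|>\kappa R\}.
\]
The Gaussian vector $(\tilde Z_t)_{t\in I}$ has dimension $O(R^2)$, and its covariance has bounded operator norm. It follows that $\tilde\EE e^{2|D|}\le e^{CR}$ for large $R$.

\emph{Decoupling from the start.} Let $\hat Z\sim N(0,\Gamma)$ be independent of everything else, and put
\[
Z^*=\tilde Z_0+A^{|t_*|}(\hat Z-\tilde Z_{t_*}),\qquad
P^*=\xi_1^{R\top}f_k\big(\ell_{k,0}(\eta)+u_k^\top w(v)+u_k^\top Z^*\big),
\]
with $P^*=0$ if no level vanishes. Then $Z^*\sim N(0,\Gamma)$ is independent of $\mathcal F_{t_*}$, and hence of $S$.

Let $E$ be the event that $\|\hat Z\|\le\kappa R$ and $\|\tilde Z_t\|\le\kappa R$ for all $t\in I$. On $E$ we have $W_0=w(v)+O(\omega(\kappa R)+\rho^N)$ and $Z^*=\tilde Z_0+O(R\rho^N)$. By \eqref{eq:trunc}, the equation $\ell_{k,0}(v)=0$ and the Lipschitz property of $f_k$,
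\[
|D|+|P-P^*|\le CR^3\omega(\kappa R)+CR^2\rho^N\quad\text{on }E.
\]
Also $\tilde\PP(E^c)\le e^{-2\kappa_1R^2}$ for some $\kappa_1>0$ and all large $R$. By the Cauchy--Schwarz inequality, $E^c$ contributes at most $e^{CR-\kappa_1R^2}$ to each of $\tilde\EE e^{S+D+P}$ and $\tilde\EE e^{S+P^*}$. The latter expectation is at least $e^{-CR}$. After decreasing $\kappa$, independently of $\eta$, we obtain
\[
\log\Psi_R(v,\eta)=L_R+\log\tilde\EE e^S+\log\tilde\EE e^{P^*}+O(\varepsilon_R).
\]

\emph{Cancellation.} The same formula holds for $(v^0,0)$, with $P^*=0$. The factor $\tilde\EE e^S$ depends only on $v^R_t$ for $t\le t_*$. It is therefore identical in the two cases once $t_*<-J$. In the difference of the two values of $L_R$, all terms with $t<-J-1$ cancel. Finitely many terms remain, and their sum has the form $R\beta+\beta_0(\eta)$. Finally, $\xi_1^R=R\xi_1(v)+\xi_1(\eta)$ for large $R$.
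\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
\textbf{Sufficiency.} Replace $X'$ by $\Phi^{-1}(X')$. The two models now have the same $h,c_0,c,\sigma$. Moreover $\Gamma B=\Gamma'B$, where $B$ has columns $c$ and $u_k$, $k\in K$. So the Gaussian processes $B^\top Z$ and $B^\top Z'$ have the same autocovariances $B^\top A^s\Gamma B$. Start the recursion at time $-n$ from $X_{-n}=Z_{-n}$. Then
\[
B^\top X_t=B^\top Z_t+\sum_{s=-n}^{t-1}B^\top A^{t-1-s}f(X_s),
\]
and $f(X_s)$ is a function of $B^\top X_s$. Thus $B^\top X$ is the same function of $B^\top Z$ in both models. Letting $n\to\infty$ and using Remark~\ref{r:stat}, we see that the stationary processes $B^\top X$ and $B^\top X'$ have the same law. This also proves the last sentence of the theorem.

\medskip\noindent\textbf{Necessity.} By Lemma~\ref{l:linear} we may assume \eqref{eq:common}, and the left side in Lemma~\ref{l:probe} is the same for both models. There are countably many levels. So on any affine subspace of $\V$, those that do not vanish identically are all nonzero at almost every point. Fix $v^0\in\V$ at which no level of either model vanishes.

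\emph{Step 1: the walls coincide.} Suppose that $k\in K$ has no match. By Lemma~\ref{l:wall}(ii), at almost every $v\in\W_k$ the only vanishing level is $\ell_{k,0}$, and the function
\begin{equation}\label{eq:g}
g(x)=\xi_1(v)^\top f_k(x+u_k^\top w(v))
\end{equation}
is not constant. Lemma~\ref{l:probe} with $\eta=0$, applied to both models, gives
\[
\EE\exp\big[R\{g(u_k^\top Z_0)+\beta-\beta'\}\big]\to1 .
\]
This forces $g(u_k^\top Z_0)=\beta'-\beta$ almost surely, a contradiction. The argument is symmetric in the two models, so matching is a bijection $\pi:K\to K'$.

Reindex the second model, and reflect the arguments of its links if necessary, so that $K'=K$ and $u_k'=u_k$. Then $\Gamma'u_k=\Gamma u_k$, and by \eqref{eq:m} the two models have identical levels. Move constants into $a$ and $a'$ so that
\begin{equation}\label{eq:norm}
f_k(+\infty)=f_k'(+\infty)=0,\qquad k\in K.
\end{equation}
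Since $I-A$ is invertible, we can also translate both states so that $a=a'=0$.

Fix $k\in K$, and let $V\sim N(0,s^2)$ with $s^2=u_k^\top\Gamma u_k=u_k^\top\Gamma'u_k$. We claim that for some $v\in\V$,
\begin{equation}\label{eq:claim}
f_k(x+u_k^\top w(v))=f'_k(x+u_k^\top w'(v))\quad\text{for all }x\in\RR.
\end{equation}

\emph{Step 2: proof of \eqref{eq:claim} in cases (a) and (b).} Take $v\in\W_k$ at which only $\ell_{k,0}$ vanishes. Define $g$ by \eqref{eq:g}, and put $g'(x)=\xi_1(v)^\top f'_k(x+u_k^\top w'(v))+\beta'-\beta$. Choose $\eta^1$ supported in $B_1$ with $\ell_{k,0}(\eta^1)=1$; then $\xi_1(\eta^1)=0$. Lemma~\ref{l:probe} with $\eta=y\eta^1$ gives a constant $b$ such that, for each $y\in\RR$,
\[
\EE e^{Rg(y+V)}-e^{by}\,\EE e^{Rg'(y+V)}=O\big((\varepsilon_R+\varepsilon_R')e^{R\sup g}\big)=O(e^{\theta R}).
\]
Here $\theta<\sup g$ does not depend on $y$. In case (a), $\theta$ can be taken arbitrarily negative.

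By Lemma~\ref{l:laplace}, $\EE\phi(g(y+V))=e^{by}\EE\phi(g'(y+V))$ for all $y$ and every locally bounded measurable $\phi$ that vanishes on $(-\infty,\theta]$. Complete the square in the Gaussian density on the right. Gaussian convolution is injective on functions of exponential growth, so
\[
\phi(g(x+bs^2))=e^{bx+b^2s^2/2}\phi(g'(x))\quad\text{for almost every }x.
\]
Taking $\phi=\mathbf 1_{(\theta,\infty)}$ shows that $e^{bx+b^2s^2/2}=1$ on a set of positive measure. Hence $b=0$. Taking $\phi(z)=(z-\theta)_+$ then shows that $g=g'$ on the nonempty open set $\{g>\theta\}$. So $g=g'$ on $\RR$, by the choice of $\theta$ in case (a) and by analyticity in case (b).

By \eqref{eq:norm}, $\beta=\beta'$. The difference of the two sides of \eqref{eq:claim} is therefore orthogonal to $\xi_1(v)$. The pair $(w(v),w'(v))$ takes finitely many values on $\V$, so it is constant on a subset of $\W_k$ of positive measure. On that subset the vectors $\xi_1(v)$ span $\RR^p$, by Lemma~\ref{l:wall}(ii). This proves \eqref{eq:claim}.

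\emph{Step 3: proof of \eqref{eq:claim} in case (c).} By Lemma~\ref{l:wall}(iii), there is $v\in\W_k$ with $\xi_1(v)=0$ at which only $\ell_{k,0}$ vanishes. By Lemma~\ref{l:control}, we can choose $\eta$ linear in $(z,y)\in\RR^p\times\RR$ with $\xi_1(\eta)=z$ and $\ell_{k,0}(\eta)=y$. The expectations in Lemma~\ref{l:probe} no longer depend on $R$. Letting $R\to\infty$ shows that $\beta=\beta'$ and that
\[
\log\EE e^{z^\top f_k(y+u_k^\top w(v)+V)}-\log\EE e^{z^\top f'_k(y+u_k^\top w'(v)+V)}
\]
is linear in $(z,y)$. Its gradient in $z$ at $z=0$ is therefore independent of $y$. By injectivity of Gaussian convolution, the two sides of \eqref{eq:claim} differ by a constant vector. This vector is zero by \eqref{eq:norm}.

\emph{Step 4: conclusion.} By \eqref{eq:claim}, $f_k(\pm\infty)=f'_k(\pm\infty)$ for all $k\in K$. The levels are identical, so $w(v)=w'(v)$ for every $v$. Now \eqref{eq:claim} gives $f_k=f_k'$, and hence $h=h'$ in the present coordinates. The sufficiency argument shows that $c^\top X$ and $c^\top X'$ have the same law, so $c_0=c_0'$. Undoing the affine changes of coordinates gives (i). The matching of directions gives (ii). The identities $\Gamma'c=\Gamma c$ and $\Gamma'u_k=\Gamma u_k$ give (iii).
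\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:main}]
If both models record their first coordinate, part (i) of Theorem~\ref{t:main} gives $\Phi(x)_1=x_1$. In either case, part (ii) then shows that every coordinate of $\Phi$ depends on a single variable. The vectors in part (iii) span $\RR^p$, so $\Gamma'=T\Gamma T^\top$. Since $A'=TAT^{-1}$, we get $\Sigma'=T\Sigma T^\top$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{p:gen}]
Each quantity in Assumption~\ref{a:lin} is a rational function of $A$. It suffices to show that none of them vanishes identically.

Choose a spanning tree of $G$ directed towards vertex $1$. Let $A$ be supported on this tree and on the diagonal, with distinct diagonal entries $a_k\in(0,1)$. These are its eigenvalues. Let $P_j$ be the vertex set of the tree path from $j$ to $1$, and let $q_j$ be the product of the edge weights on it. Then $q_1=1$, and $q_2,\dots,q_p$ can be any nonzero numbers. We have
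\[
\sum_{r\ge0}(A^r)_{1j}z^{-r}=q_jH_j(z),\qquad H_j(z)=z\prod_{i\in P_j}(z-a_i)^{-1},
\]
and therefore
\[
\sum_{s\in\mathbb Z}\gamma(|s|)z^{-s}=\sum_{j,l}\Sigma_{jl}q_jq_lH_j(1/z)H_l(z).
\]
Write $\gamma(s)=\sum_kr_ka_k^{s-1}$ for $s\ge0$. The Hankel determinant is $\prod_kr_k\prod_{j<k}(a_j-a_k)^2$. Comparing residues at $z=a_k$ gives
\begin{equation}\label{eq:res}
r_k=\sum_{j,l}\Sigma_{jl}q_jq_lH_j(1/a_k)\operatorname*{Res}_{z=a_k}H_l(z).
\end{equation}
This is a quadratic form in $q$ with a nonzero coefficient of $q_k^2$. So it does not vanish identically on $\{q_1=1\}$. Likewise $(A^{-1})_{1j}=\pm q_j/\prod_{i\in P_j}a_i$, so $(\Sigma A^{-\top}e_1)_k$ is a linear form in $q$ with a nonzero coefficient of $q_k$.

For the row condition, give all edges of $G$ small positive weights. Every row of every power of $A$ then has at least two nonzero entries, and these entries are polynomials in $A$.
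\end{proof}

In Example~\ref{e:tree}, the nonzero terms of \eqref{eq:res} are those with $j=l$ and $k\in P_j$. They all have sign $(-1)^{|P_k|-1}$, so $r_k\ne0$. Also $(\Sigma A^{-\top}e_1)_k$ is a nonzero multiple of $q_k$. Hence Assumption~\ref{a:lin} holds.

\subsection{Proofs of Theorems in Section \ref{sec:est}}

\begin{lemma}\label{l:analytic}
Every moment $\EE_\theta(Y_1^{r_1}\cdots Y_m^{r_m})$ is real analytic in $\theta\in U$.
\end{lemma}

\begin{proof}
Fix $\theta_0\in U$, and choose a Euclidean norm $|\cdot|$ in which its matrix $A_0$ is a strict contraction. The Gaussian transition density $p_\theta(x,y)$ extends holomorphically to complex $\theta$ near $\theta_0$. Since the $\psi_l$ are bounded,
\[
|p_\theta(x,y)|\le C\exp(-\kappa|y-A_0x|^2+\varepsilon|x|^2).
\]
Here $\kappa>0$ is fixed, and $\varepsilon$ can be made arbitrarily small by shrinking the neighbourhood. Put $V(x)=e^{\delta|x|^2}$. If $\delta$ and then $\varepsilon$ are small, the integral of this bound against $V(y)\,dy$ is at most $CV(x)^\varrho$ for some $\varrho<1$.

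Let $\mathcal B$ be the space of measurable functions with finite norm $\sup|\varphi|/V$. By Cauchy's estimates, the transition operator $P_\theta$ and the operators $x_1^rP_\theta$ are holomorphic families of bounded operators on $\mathcal B$. For real $\theta$, the same bound is a geometric drift condition, and compact sets are small. Hence $P_\theta^n$ converges geometrically in operator norm to the projection $\varphi\mapsto\Pi_\theta(\varphi)\mathbf 1$, where $\Pi_\theta$ is the stationary law (Meyn and Tweedie, 2009, Theorem 16.0.1).

Thus $1$ is a simple isolated eigenvalue of $P_{\theta_0}$. Near $\theta_0$, this projection is the integral of the resolvent around a fixed small circle about $1$, so it is analytic in $\theta$. The moment equals $\Pi_\theta(x_1^{r_1}P_\theta\, x_1^{r_2}P_\theta\cdots x_1^{r_m})$, which is therefore analytic.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:est}]
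Suppose that $\theta,\theta'\in U$ give the same moments. By \eqref{eq:dec}, the moments determine the law of $Y$. So Corollary~\ref{c:main} applies, in case (a). The normalization of $\Sigma$ makes $T$ a signed permutation matrix that fixes the first coordinate. Evaluating $h'\circ\Phi=\Phi\circ h$ at a point where all coordinates are large gives $A'\tau=\tau$, so $\tau=0$. Hence $\theta'\in\mathcal S\theta$.

Let $U_0\supset\Theta$ be open and $\mathcal S$-invariant, with compact closure in $U$. Cover $\overline U_0\times\overline U_0$ by finitely many closed balls in $U\times U$. The ring of germs of real analytic functions on a closed ball is Noetherian (Frisch, 1967). Apply this to the ideal generated by the differences of the moments at $\theta$ and $\theta'$, which are analytic by Lemma~\ref{l:analytic}. We obtain a finite list of monomials such that, on $U_0\times U_0$,
\[
F(\theta)=F(\theta')\iff\theta'\in\mathcal S\theta .
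\]

The inequality of \L ojasiewicz (1959) states that, on a compact set, the modulus of a real analytic function is at least a constant times a power of the distance to its zero set. Applied to $\|F-F(\theta_0)\|^2$, it gives $\alpha>0$ with
\begin{equation}\label{eq:loj}
\mathrm{dist}(\theta,\mathcal S\theta_0)\le C\|F(\theta)-F(\theta_0)\|^{2\alpha},\qquad\theta\in\Theta.
\end{equation}
The chain is geometrically mixing and has all moments, so $\|\hat F_n-F(\theta_0)\|=O_P(n^{-1/2})$. By the definition of $\hat\theta_n$, we have $\|F(\hat\theta_n)-F(\theta_0)\|\le2\|\hat F_n-F(\theta_0)\|$. This proves the rate in (i). The claim about $\hat G_n$ follows because $n^{-\alpha}=o(1/\log n)$ and $1/\log n\to0$.

For (ii), note that $F$ has finite fibres on $U_0$. By the constant rank theorem, its derivative is injective somewhere in every component of $U_0$. By analyticity, it is injective outside a null set. If it is injective at $\theta_0$, then it is injective on all of $\mathcal S\theta_0$, because $F$ is $\mathcal S$-invariant. Then \eqref{eq:loj} holds with $2\alpha=1$ near $\mathcal S\theta_0$, and on the rest of $\Theta$ by compactness.
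\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albertini, F. and Sontag, E. D. (1993). For neural networks, function determines form. \emph{Neural Networks}, 6:975--990.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32:189--218.

Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10:507--555.

Frisch, J. (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Inventiones Mathematicae}, 4:118--138.

Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{Journal of Machine Learning Research}, 21.

Geiger, P., Zhang, K., Sch\"olkopf, B., Gong, M. and Janzing, D. (2015). Causal inference by identification of vector autoregressive processes with hidden components. \emph{International Conference on Machine Learning}.

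Han, Y., Chen, L. and Wu, W. B. (2025). Estimation of high-dimensional nonlinear vector autoregressive models. arXiv:2511.18641.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171:32--44.

Kalman, R. E. (1963). Mathematical description of linear dynamical systems. \emph{SIAM Journal on Control}, 1:152--192.

Lindquist, A. and Picci, G. (2015). \emph{Linear Stochastic Systems}. Springer.

\L ojasiewicz, S. (1959). Sur le probl\`eme de la division. \emph{Studia Mathematica}, 18:87--136.

Meyn, S. and Tweedie, R. L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

Rolnick, D. and Kording, K. (2020). Reverse-engineering deep ReLU networks. \emph{International Conference on Machine Learning}.

Stark, J., Broomhead, D. S., Davies, M. E. and Huke, J. (2003). Delay embeddings for forced systems. II. Stochastic forcing. \emph{Journal of Nonlinear Science}, 13:519--577.

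Takens, F. (1981). Detecting strange attractors in turbulence. In \emph{Lecture Notes in Mathematics} 898, pages 366--381. Springer.

Tolle, H. M., Balsells-Rodas, C., Wang, Y., Mediano, P. A. M. and Nejatbakhsh, A. (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.

Vizuete, R. and Hendrickx, J. M. (2023). Nonlinear network identifiability: the static case. \emph{IEEE Conference on Decision and Control}.

Wieck-Sosa, M. and Shalizi, C. R. (2026). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

Zellner, A. and Palm, F. (1974). Time series analysis and simultaneous equation econometric models. \emph{Journal of Econometrics}, 2:17--54.

\endgroup
\end{document}
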